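\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\K}{\check{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Mixed-precision finite element kernels:\\A short proof of the rounding error bounds, with a corrected geometry term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Croci and Wells bounded the rounding errors of mixed-precision mass and Poisson kernels for Lagrange finite elements on first-order simplices and boxed cells. We give a short proof of these bounds, in corrected form. The hypotheses are those of the original proof: small units roundoff, no underflow or overflow, a forward stable matrix inversion, and basis functions that are products of accurately evaluated affine factors. We write each computed entry as a single quadrature sum with perturbed weights, and we obtain all geometry errors from a multiplicative perturbation of the Jacobian. The printed statement needs two corrections. Omitted cofactors must be restored in the matrix bound, and for the Poisson form the off-diagonal entries of the geometry majorant must be enlarged, as we show by a counterexample. The second correction affects neither the mass form nor the max-norm bound for the Poisson matrix.
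\end{abstract}

\noindent\textbf{\textit{Keywords:}} Mixed precision, finite element kernels, rounding error analysis, multiplicative perturbation.

\section{Introduction}
\label{sec:intro}

Matrix multiplication units are fastest on operands stored in low precision, so a finite element (FE) code that uses them has to mix several floating-point formats \cite{HM}. Croci and Wells \cite{CW} determined what this costs in accuracy for the cell kernels of the mass and Poisson forms. Their main result \cite[Theorems~4.8 and~4.9]{CW} bounds the error in each entry of the local matrix and vector by four contributions, which come from storage, accumulation, polynomial evaluation and geometry. Each contribution carries its own unit roundoff, and the bound therefore shows which formats can safely be lowered. In this paper we simplify the proof of this result and correct its statement.

The proof in \cite{CW} follows the kernels one stage at a time, through ten intermediate results. Four concern polynomials. Four more treat the Jacobian, its determinant, its inverse and the geometry tensor, with the help of a determinant inequality of Ipsen and Rehman \cite{IR}. The last two bound the arrays that enter the matrix and vector products. We know of no other proof. Habera, K\"uhner, Croci and Zilian \cite{HKCZ} estimate errors in the same kind of kernel a posteriori, and Carson, Ma and Shao \cite{CMS} propose a general framework for tracking errors to their sources, which they illustrate on LU factorization.

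We work in the setting of the proof in \cite{CW}: first-order cells, Lagrange bases that are products of accurately evaluated affine factors, a forward stable inversion algorithm, small units roundoff and no range effects. Our contributions are the following:
\begin{itemize}
\item We treat matrices and actions, for both forms, with one identity. Once the basis, the coefficients and the geometry have been evaluated, every remaining roundoff can be charged to a quadrature weight or to the geometry tensor. No error bound for an intermediate array is needed, and the theorem follows from the product rule (Theorem~\ref{th:main}).

\item We replace the four geometry results by one lemma. Writing the perturbed Jacobian as $(I+F)J$ shows at once that the determinant and each \emph{row} of the inverse have small relative errors (Lemma~\ref{lem:geom}).

\item We show that the Poisson bounds are false as printed (Section~\ref{sec:example}). They rest on the claim that each \emph{entry} of the inverse has a small relative error. We prove them with the majorant $\sqrt{G_{ss}G_{tt}}$ for the error in the geometry tensor $G$. This majorant agrees with the printed one on the diagonal and yields the same max-norm bound for the matrix (Corollary~\ref{cor:norm}).
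\end{itemize}
Thus we do not prove the printed statement verbatim. Besides the geometry majorant, we restore cofactors that are missing from the printed matrix bound. Remark~\ref{rem:compare} lists all differences.

Our tools are classical. Charging roundoffs to the data is Wilkinson's backward analysis \cite{W}, and first-order propagation through arithmetic expressions was systematized by Stummel \cite{S}. Multiplicative perturbations are standard in relative perturbation theory \cite{EI}, as is measuring the entries of a positive definite matrix against its diagonal \cite{DV}. Our count of the roundoffs in a Lagrange polynomial is that of \cite{H04,CW}.

Section~\ref{sec:background} fixes the arithmetic model and Section~\ref{sec:kernels} describes the algorithms. The rounding error analysis is in Section~\ref{sec:analysis}, the counterexample in Section~\ref{sec:example}, and our conclusions in Section~\ref{sec:conclusions}. Appendix~\ref{app} serves only to put one constant of the Poisson action into its printed form, a step that is not justified in \cite{CW}.

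\section{Background}
\label{sec:background}

\subsection{Notation}

We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the space dimension $d$. Absolute values and inequalities between arrays are entrywise. A computed quantity carries a hat, and $\Delta a=\hat a-a$. The constants in second-order remainders may depend on the data of the problem, but not on the units roundoff.

\subsection{Background on rounding error analysis}

An operation or a cast in precision $u$ multiplies its exact result by $1+\delta$, where $|\delta|\le u$. We use three facts about this model.

\paragraph{a) Sums of products.} If $\sum_i|\delta_i|\le\eta\le1$, then $|\prod_i(1+\delta_i)-1|\le e^\eta-1\le2\eta$. Hence a computed sum of products equals the exact sum with each term multiplied by a factor
\begin{equation}
\label{eq:rule}
1+\theta,\qquad|\theta|\le2\eta,
\end{equation}
where $\eta\le1$ is the sum of the units roundoff of the operations that the term passes through. In a sum of $n$ terms, in any order, each term passes through at most $n-1$ additions.

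\paragraph{b) Determinants.} These are computed by LU factorization with partial pivoting. For $Y\in\mathbb R^{d\times d}$ the computed factors are exact for a row permutation of $Y+E$, with $\|E\|_2\lesssim u\|Y\|_2$ \cite[Theorem~9.3 and Sections~9.3--9.4]{H02}. Multiplying the pivots therefore gives
\begin{equation}
\label{eq:det}
\widehat{\det Y}=(1+\theta)\det(Y+E),\qquad|\theta|\lesssim u.
\end{equation}

\paragraph{c) Inverses.} As in \cite[Assumption~2.1]{CW}, we require forward stability.

\begin{assumption}
\label{ass:inv}
The computed inverse of $Y\in\mathbb R^{d\times d}$ satisfies $|\widehat{Y^{-1}}-Y^{-1}|\lesssim u|Y^{-1}||Y||Y^{-1}|$.
\end{assumption}

\section{Local kernel algorithms and global assembly}
\label{sec:kernels}

\subsection{Cell kernels}

Let $\K$ be the unit simplex or $[0,1]^d$, with degree-$p$ Lagrange basis $\Phi=[\phi_k]_{k=1}^{n_\phi}$ and span $V$. Note that $n_\phi\lesssim p^d$. The nodes form a tensor grid in the box and are equispaced in the simplex \cite{N}, so that
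\begin{equation}
\label{eq:product}
\phi_k=c_k\prod_{j=1}^m\ell_{kj},\qquad m\le dp,
\end{equation}
with distinct affine factors $\ell_{kj}$. In the box each factor is a coordinate minus a grid value. In the simplex each is of the form $\lambda_i-j/p$ with $0\le j<p$, where $\lambda_0=1-\sum_ix_i$ and $\lambda_i=x_i$ for $i\geq 1$.

The vertices of the cell $K$ are the columns of $\mathcal X\in\mathbb R^{d\times n_\psi}$. If $\psi_1,\dots,\psi_{n_\psi}$ is the degree-one basis on $\K$, the Jacobian of the reference map is
\begin{equation}
\label{eq:J}
J_{ij}=\sum_k\mathcal X_{ik}\,\partial_j\psi_k.
\end{equation}
We fix a quadrature rule $\{(\omega_q,\x_q)\}_{q=1}^{n_q}$ on $\K$, with $J$ invertible at its nodes. The two forms are specified by
\begin{align*}
n_d&=1,& D_1&=\mathrm{id},& G&=|\det J|,&&\text{(mass form)},\\
n_d&=d,& D_s&=\partial_s,& G&=|\det J|\,J^{-1}J^{-T},&&\text{(Poisson form)}.
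\end{align*}
Let $z=\bm z^T\Phi$ be the coefficient of the form and $w=\bm w^T\Phi$ the function on which it acts. For $s,t\in\{1,\dots,n_d\}$ put $B_{skq}=D_s\phi_k(\x_q)$ and $W_{tq}=D_tw(\x_q)$. The local matrix and vector are
\begin{align}
A&=\sum_{s,t}B_sH_{st},& H_{stqj}&=C_{stq}B_{tjq},\qquad C_{stq}=\omega_qzG_{st},\label{eq:A}\\
\bm v&=\sum_sB_s\bm r_s,& r_{sq}&=\omega_qz\sum_tG_{st}W_{tq}.\label{eq:v}
\end{align}
Here and below, functions in an expression with index $q$ are evaluated at $\x_q$.

\subsection{Local kernel algorithms}

Algorithms 1 and 2 of \cite{CW} evaluate \eqref{eq:A} and \eqref{eq:v} in four precisions with $\max(u_p,u_g,u_q)\le u_s$:
\begin{enumerate}
\item In precision $u_p$, evaluate $B$ from \eqref{eq:product} and the product rule. Then evaluate $z(\x_q)$ and $W$ as linear combinations of basis values. A constant $z$ is not evaluated.
\item In precision $u_g$, evaluate $J$ from \eqref{eq:J}, and then $G$. Cast $\omega_q$, $z(\x_q)$ and $W$ to this precision and form $C$ or $\bm r_s$.
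\item Round $B$, $C$ and $\bm r_s$ to precision $u_s$, and form $H$ in that precision.
\item In precision $u_q$, form the products $B_sH_{st}$ or $B_s\bm r_s$ and add them.
\end{enumerate}

\subsection{Global assembly}

Let $D$ be the block diagonal matrix of all local matrices and let $\bm b$ be the concatenation of all local vectors. The global tensors $A^g=(LD)L^T$ and $\bm v^g=L\bm b$ are computed in precision $u_q$. The boolean matrix $L$ has at most $m_K$ ones in each row.

\section{Rounding error analysis}
\label{sec:analysis}

The following hypotheses and Assumption~\ref{ass:inv} are in force throughout this section.

\begin{assumption}
\label{ass:range}
No underflow or overflow occurs, and $u_s$ is sufficiently small for the given cell, degree and quadrature rule. The mesh and the quadrature rule are exact data, although the kernel may round them.
\end{assumption}

\begin{assumption}
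\label{ass:factors}
The constants $c_k$ are known exactly, and each $\ell_{kj}(\x_q)$ is computed with relative error $\lesssim u_p$.
\end{assumption}

The latter is the hypothesis of \cite[Lemma~A.2]{CW}, which is applied there to all the elements considered. In the box it holds whenever the grid values and quadrature nodes are representable. In the simplex it requires $\lambda_i-j/p$ to be evaluated with care.

\subsection{Finite element tabulation and function evaluation}

By \eqref{eq:product}, $D_s\phi_k$ is a sum of at most $m$ products. The absolute values of these products add up to
\[
M_{sk}=|\phi_k|\quad\text{(mass form)},\qquad\qquad
M_{sk}=\sum_j|\partial_s\ell_{kj}|\,|\phi_k/\ell_{kj}|\quad\text{(Poisson form)}.
\]
The condition numbers of the basis are
\[
\kappa(V)=\max_{\K}\|\Phi\|_1,\qquad
\kappa(\partial_sV)=\max_{\K}\|\partial_s\Phi\|_1,\qquad
\kappa(\partial_s\Phi)=\max_{k:\,\partial_s\phi_k\not\equiv0}\frac{\max_{\K}M_{sk}}{\max_{\K}|\partial_s\phi_k|}\ge1.
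\]
We set $\Theta^z=0$ if $z$ is constant, and otherwise $\Theta^z=p^d\kappa(V)\|\bm z\|_\infty$. We also set
\[
\Theta^B_{skq}=dp\,M_{sk}(\x_q),\qquad
\Theta^W_t=\begin{cases}p^d\kappa(V)\|\bm w\|_\infty,&\text{(mass form)},\\
p^d\kappa(\partial_t\Phi)\kappa(\partial_tV)\|\bm w\|_\infty,&\text{(Poisson form)}.\end{cases}
\]

\begin{lemma}
\label{lem:poly}
The results of step 1 satisfy $|\Delta B|\lesssim u_p\Theta^B$, $|\Delta z(\x_q)|\lesssim u_p\Theta^z$ and $|\Delta W_{tq}|\lesssim u_p\Theta^W_t$.
\end{lemma}

\begin{proof}
Each term of $D_s\phi_k$ has at most $m+1$ factors and passes through fewer than $m$ additions. Thus \eqref{eq:rule} and Assumption~\ref{ass:factors} give the first bound. A linear combination adds at most $n_\phi+1$ roundoffs to each term, so
\begin{equation}
\label{eq:pointwise}
|\Delta W_{tq}|\lesssim u_p\|\bm w\|_\infty\Big(n_\phi\sum_k|B_{tkq}|+p\sum_kM_{tk}(\x_q)\Big).
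\end{equation}
For function values both sums are at most $\kappa(V)$. This settles $z$ and the mass form. For derivatives the first sum is at most $\kappa(\partial_tV)$ and the second is $\lesssim p^{d-1}\kappa(\partial_t\Phi)\kappa(\partial_tV)$ by Lemma~\ref{lem:app}.
\end{proof}

\subsection{Geometry evaluation}

Let $\kappa_2(J)=\|J\|_2\|J^{-1}\|_2$. At each quadrature node define
\[
\kappa(K)=n_\psi\frac{\|\mathcal X\|_\infty}{\|J\|_\infty},\qquad
\kappa_J=\kappa(K)\kappa_2(J),\qquad
\bar G_{st}=\sqrt{G_{ss}G_{tt}}.
\]
We have $\kappa(K)\ge1$ because $|\partial_j\psi_k|\le1$, and $|G|\le\bar G$ because $G$ is positive definite. For the mass form $\bar G=G$.

\begin{lemma}
\label{lem:geom}
For both forms, $|\Delta G|\lesssim u_g\kappa_J\bar G$.
\end{lemma}

\begin{proof}
Put $\varepsilon=u_g\kappa_J\ge u_g$ and let $\bm a_s$ be the $s$-th row of $J^{-1}$. If $\|E\|_2\lesssim u_g\kappa(K)\|J\|_2$, then
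\[
J+E=(I+F)J,\qquad F=EJ^{-1},\qquad\|F\|_2\lesssim\varepsilon.
\]
So $E$ multiplies $\det J$ by $\det(I+F)$ and each row $\bm a_s$ by $(I+F)^{-1}$. The eigenvalues of $F$ have modulus $\lesssim\varepsilon$, and $\|(I+F)^{-1}-I\|_2\lesssim\varepsilon$. Hence the determinant and each row of the inverse change by a relative amount $\lesssim\varepsilon$.

Every $\partial_j\psi_k$ is $0$, $\pm1$, or a signed product of $d-1$ numbers $x_i$ or $1-x_i$ in $[0,1]$. It is therefore computed with absolute error $\lesssim u_g$, and \eqref{eq:J} gives $\|\Delta J\|_2\lesssim u_g\|\mathcal X\|_\infty\lesssim u_g\kappa(K)\|J\|_2$. The previous paragraph thus applies to $\Delta J$, and also to the sum of $\Delta J$ and the backward error in \eqref{eq:det}. In particular, the computed $|\det J|$ has relative error $\lesssim\varepsilon$. This proves the lemma for the mass form.

By Assumption~\ref{ass:inv}, inverting $\hat J$ adds to each row of $\hat J^{-1}$ an error whose $2$-norm, relative to that row, is $\lesssim u_g\kappa_2(\hat J)\lesssim\varepsilon$. The computed rows thus satisfy $\|\Delta\bm a_s\|_2\lesssim\varepsilon\|\bm a_s\|_2$. Since $G_{st}=|\det J|\,\bm a_s\cdot\bm a_t$, the Cauchy--Schwarz inequality and \eqref{eq:rule} give
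\[
|\Delta G_{st}|\lesssim\varepsilon\,|\det J|\,\|\bm a_s\|_2\|\bm a_t\|_2=\varepsilon\bar G_{st}.\qedhere
\]
\end{proof}

\subsection{Full local kernel error bounds}

The bounds involve the following arrays, which have the shapes of $H$ and $r$:
\begin{align*}
\Theta^H_{stqj}&=|\omega_q|\big(\Theta^z|G_{st}B_{tjq}|+|zG_{st}|\Theta^B_{tjq}\big),&
\Gamma^H_{stqj}&=\kappa_J|\omega_qz|\,\bar G_{st}|B_{tjq}|,\\
\Theta^R_{sq}&=|\omega_q|\Big(\Theta^z\Big|\sum_tG_{st}W_{tq}\Big|+|z|\sum_t|G_{st}|\Theta^W_t\Big),&
\Gamma^R_{sq}&=\kappa_J|\omega_qz|\sum_t\bar G_{st}|W_{tq}|.
\end{align*}

\begin{theorem}[corrected form of {\cite[Theorems~4.8 and~4.9]{CW}}]
\label{th:main}
Let Assumptions~\ref{ass:inv}, \ref{ass:range} and~\ref{ass:factors} hold. For the mass and Poisson forms, the algorithms of Section~\ref{sec:kernels} return $\hat A$ and $\hat{\bm v}$ with
\begin{align}
|\hat A-A|&\lesssim\big(u_s+(n_d^2+n_q)u_q\big)\sum_{s,t}|B_s||H_{st}|+u_p\Theta^A+u_g\Gamma^A+O(u_s^2),\label{eq:mainA}\\
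|\hat{\bm v}-\bm v|&\lesssim\big(u_s+(n_d+n_q)u_q\big)\sum_s|B_s||\bm r_s|+u_p\Theta^v+u_g\Gamma^v+O(u_s^2),\label{eq:mainv}
\end{align}
where
\begin{align*}
\Theta^A&=\sum_{s,t}\big(|B_s|\Theta^H_{st}+\Theta^B_s|H_{st}|\big),&\Gamma^A&=\sum_{s,t}|B_s|\Gamma^H_{st},\\
\Theta^v&=\sum_s\big(|B_s|\Theta^R_s+\Theta^B_s|\bm r_s|\big),&\Gamma^v&=\sum_s|B_s|\Gamma^R_s.
\end{align*}
The constant in front of the first term of each bound is absolute.
\end{theorem}

\begin{proof}
Every entry $e$ of $A$ or $\bm v$ has the form
\begin{equation}
\label{eq:exact}
e=\sum_{q,s,T}\omega_q\,B_{siq}\,z\,y,\qquad y=\sum_{t\in T}G_{st}Y_{tq}.
\end{equation}
For $e=A_{ij}$, the set $T$ runs over the singletons and $Y_{tq}=B_{tjq}$. For $e=v_i$, the only set is $T=\{1,\dots,n_d\}$ and $Y=W$. The number $N$ of pairs $(s,T)$ is $n_d^2$ or $n_d$, and $\omega_qzy$ is $H_{stqj}$ or $r_{sq}$, respectively.

Let $\hat B,\hat z,\hat W,\hat G$ be the quantities of Lemmas~\ref{lem:poly} and~\ref{lem:geom}. From these the algorithms only cast, multiply and add. In the action, the roundoffs committed in casting $\hat W$ and forming $y$ are all of precision $u_g$. We absorb them into $\hat G_{st}$ and call the result $G'_{st}$. Since $|G|\le\bar G$ and $\kappa_J\ge1$, we still have $|G'-G|\lesssim u_g\kappa_J\bar G$. For the matrix, let $G'=\hat G$.

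Every other roundoff multiplies whole terms of the outer sum in \eqref{eq:exact}. A term passes through at most ten casts and multiplications with unit roundoff at most $u_s$, and then through at most $n_q+N$ operations in step 4. By \eqref{eq:rule}, we have the exact identity
\begin{equation}
\label{eq:computed}
\hat e=\sum_{q,s,T}\omega_q(1+\theta_{qsT})\,\hat B_{siq}\,\hat z\sum_{t\in T}G'_{st}\hat Y_{tq},\qquad
|\theta_{qsT}|\le20u_s+2(n_q+N)u_q.
\end{equation}
Subtract \eqref{eq:exact} and expand. Every perturbation is $O(u_s)$, so
\begin{align*}
|\hat e-e|\le\sum_{q,s,T}|\omega_q|\Big(&|\theta_{qsT}||B_{siq}zy|+|\Delta B_{siq}||zy|+|B_{siq}||\Delta z||y|\\
&+|B_{siq}z|\sum_{t\in T}|G_{st}||\Delta Y_{tq}|+|B_{siq}z|\sum_{t\in T}|G'_{st}-G_{st}||Y_{tq}|\Big)+O(u_s^2).
\end{align*}
The first of these five terms gives the first term of \eqref{eq:mainA} or \eqref{eq:mainv}. By Lemma~\ref{lem:poly}, the second gives the part of $\Theta^A$ or $\Theta^v$ with left factor $\Theta^B_s$, and the third and fourth give the part with left factor $|B_s|$. The fifth gives $u_g\Gamma^A$ or $u_g\Gamma^v$.
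\end{proof}

\begin{remark}
\label{rem:compare}
The remainder $O(u_s^2)$ is the same as the printed one, because $u_s$ is the largest unit roundoff. Theorem~\ref{th:main} differs from the statements in \cite{CW} in three respects.
\begin{enumerate}
\item For derivatives, $\Theta^B$ and $\kappa(\partial_s\Phi)$ are no larger than in \cite{CW}. There the sum defining $M_{sk}$ runs over all factors, and $\Theta^B$ uses its maximum over the nodes.
\item Write $\Theta^C=|\omega_qG_{st}|\Theta^z$ and $\Gamma^C=\kappa_J|\omega_qz|\bar G_{st}$. Our arrays are $\Theta^H=\Theta^C|B|+|C|\Theta^B$ and $\Gamma^H=\Gamma^C|B|$, with the indices of \eqref{eq:A}. The printed formulas omit the cofactors $|B|$ and $|C|$. We regard this as a misprint, since the first-order error in $H=CB$ is $\Delta C\,B+C\,\Delta B$.
\item For the Poisson form, \cite{CW} has $\tilde G=|\det J||J^{-1}||J^{-T}|$ in place of $\bar G$. The two have the same diagonal, and $\tilde G\le\bar G$. On cells where $\bar G\lesssim\tilde G$ the resulting bounds are equivalent. In general the bounds with $\tilde G$ are false, as Section~\ref{sec:example} shows.
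\end{enumerate}
\end{remark}

The third difference disappears from the normwise bound for the matrix. Let $\tilde\Gamma^A$ be $\Gamma^A$ formed with $\tilde G$, where $\tilde G=G$ for the mass form. Let $\kappa^A_q,\kappa^A_p,\kappa^A_g$ be the max norms of $\sum_{s,t}|B_s||H_{st}|$, $\Theta^A$ and $\tilde\Gamma^A$, divided by $\|A\|_{\max}$. Let $\kappa^v_q,\kappa^v_p,\kappa^v_g$ be the infinity norms of $\sum_s|B_s||\bm r_s|$, $\Theta^v$ and $\Gamma^v$, divided by $\|\bm v\|_\infty$.

\begin{corollary}
\label{cor:norm}
Under the assumptions of Theorem~\ref{th:main}, for nonzero $A$ and $\bm v$,
\begin{align*}
\|\hat A-A\|_{\max}&\lesssim\big((u_s+n_qu_q)\kappa^A_q+u_p\kappa^A_p+u_g\kappa^A_g\big)\|A\|_{\max}+O(u_s^2),\\
\|\hat{\bm v}-\bm v\|_\infty&\lesssim\big((u_s+n_qu_q)\kappa^v_q+u_p\kappa^v_p+u_g\kappa^v_g\big)\|\bm v\|_\infty+O(u_s^2).
\end{align*}
\end{corollary}

\begin{proof}
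After taking norms, it remains to compare $\Gamma^A$ with $\tilde\Gamma^A$. We have $\Gamma^A_{ij}=\sum_q\kappa_J|\omega_qz|f_{iq}f_{jq}$, where $f_{iq}=\sum_s|B_{siq}|\sqrt{G_{ss}}$. By Cauchy--Schwarz, $\Gamma^A$ attains its maximum on the diagonal, and $f_{iq}^2\le d\sum_sB_{siq}^2G_{ss}$. Since $\tilde G\ge0$ and $\tilde G_{ss}=G_{ss}$, this gives $\Gamma^A_{ii}\le d\,\tilde\Gamma^A_{ii}$.
\end{proof}

With $u_s=u$ and $u_p=u_g=u_q=u^2$, both relative errors are $\lesssim u\kappa_q+O(u^2)$. This is the estimate behind the mixed-precision strategy of \cite{CW}, and it involves none of the corrected quantities.

\subsection{Global assembly error bounds}

\begin{corollary}
If the assumptions of Theorem~\ref{th:main} hold on every cell and $2m_Ku_q\le1$, then
\begin{align*}
|\hat A^g-A^g|&\le L|\hat D-D|L^T+4m_Ku_qL|D|L^T+O(u_qu_s),\\
|\hat{\bm v}^g-\bm v^g|&\le L|\hat{\bm b}-\bm b|+2m_Ku_qL|\bm b|+O(u_qu_s).
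\end{align*}
\end{corollary}

\begin{proof}
Each entry of $\hat D$ passes through fewer than $2m_K$ additions on its way to a global entry, and each entry of $\hat{\bm b}$ through fewer than $m_K$. Apply \eqref{eq:rule}, and use $\hat D=D+O(u_s)$ and $\hat{\bm b}=\bm b+O(u_s)$.
\end{proof}

\section{A counterexample to the printed Poisson bounds}
\label{sec:example}

The majorant $\tilde G$ comes from \cite[Lemma~4.4]{CW}, which asserts that $|\Delta(J^{-1})|\lesssim u_g\kappa_J|J^{-1}|$. However, a small entry of $J^{-1}$ need not have a small relative error, and this failure carries over to the kernels.

\begin{example}
Let $h=2^{-k}$ with $k\ge1$, let $a=h^2/3$, and let $K$ have vertices $(1,0)$, $(2,0)$, $(1+a,h)$. Then
\[
J=\begin{bmatrix}1&a\\0&h\end{bmatrix},\qquad
G=\begin{bmatrix}h+h^3/9&-h/3\\-h/3&1/h\end{bmatrix},\qquad
\tilde G=|G|,\qquad\kappa_J\lesssim1/h.
\]
Take $p=1$ with $\phi_1=x_1$ and $\phi_2=x_2$, the one-point rule of weight $1/2$, $z\equiv1$ and $w=\phi_1$. Then $A_{12}=v_2=G_{12}/2=-a/(2h)$. We use binary round-to-nearest arithmetic with $u_s=u_g=u_q=u=2^{-t}$ and $u_p=u^2$, where $t>2k$.

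Floating-point numbers in $[1,2]$ are spaced $2u$ apart, and $a/(2u)$ lies at distance $1/3$ from the nearest integer. So $1+a$ is rounded to $1+\hat a$ with $|\hat a-a|=2u/3$. If $\hat J$ is inverted by back substitution, all further operations that affect $A_{12}$ and $v_2$ are exact. Hence
\[
|\hat A_{12}-A_{12}|=|\hat v_2-v_2|=\frac{u}{3h}.
\]
Now consider \eqref{eq:mainA} for $A_{12}$ and \eqref{eq:mainv} for any entry of $\bm v$, with $\tilde G$ in place of $\bar G$. Since $\nabla\phi_1=(1,0)$, the first term and the geometry term involve only $G_{11}$ and $G_{12}=G_{21}$, which have modulus $\lesssim h$. They are therefore $\lesssim uh$ and $\lesssim u\kappa_Jh\lesssim u$, respectively. The $u_p$ term is $O(u^2)$. Both bounds would thus give $u/(3h)\le cu+O(u^2)$ with $c$ independent of $h$. Dividing by $u$ and letting $t\to\infty$ gives a contradiction for small $h$.
\end{example}

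The example refutes \cite[Theorem~4.8]{CW}, with or without the cofactors of Remark~\ref{rem:compare}. It also refutes \cite[Theorem~4.9]{CW} and the vector bound of \cite[Corollary~4.10]{CW}. Here $\bar G_{12}\approx1$, so the geometry term of Theorem~\ref{th:main} has the order $u/h$ of the actual error.

\begin{remark}
The example rounds a vertex to the working precision, as does the experiment in \cite[Section~5.2]{CW}. For the action, the failure also occurs with representable vertices. Take $K=[3u/4,1]\times[0,h]$, $p=1$, $z\equiv1$, $w=x_1$ and the tensor Simpson rule. At the nodes with $x_1=1/2$, formula \eqref{eq:J} gives the zero entry $J_{12}$ as $-3u/8-1/2+3u/8+1/2$. Evaluated from left to right, this sum is $u/2$. At the other nodes it is exact. To first order, each entry of $\bm v$ then has an error of modulus $u/(6h)+O(uh)$, while the printed bound is $\lesssim u$. These cells converge to a nondegenerate rectangle as $u\to0$.
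\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Under the hypotheses of Section~\ref{sec:analysis}, the kernel error bounds follow from the identity \eqref{eq:computed}, a count of roundoffs in the basis functions, and one multiplicative perturbation of the Jacobian. The last of these also identifies the appropriate scale for the geometry error, namely $\sqrt{G_{ss}G_{tt}}$. The printed Poisson bounds have to be adjusted accordingly, but the first-order estimate that motivates low-precision storage in \cite{CW} is unchanged.

\appendix

\section{The constant in the Poisson action}
\label{app}

The proof of Theorem~\ref{th:main} applies directly with the pointwise constant in \eqref{eq:pointwise} as $\Theta^W$. The lemma below converts that constant into the printed one. The corresponding step in \cite[Lemma~A.4]{CW} replaces $\sum_k\max|\partial_s\phi_k|$ by the generally smaller $\max\sum_k|\partial_s\phi_k|$, so we supply an argument.

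\begin{lemma}
\label{lem:app}
For the Poisson form, $\sum_kM_{sk}(\x)\lesssim p^{d-1}\kappa(\partial_s\Phi)\kappa(\partial_sV)$ for all $\x\in\K$.
\end{lemma}

Write $\mu=\kappa(\partial_sV)$. By continuity we may assume that no affine factor vanishes at the point considered.

\begin{proof}[Proof for $d\ge2$]
At most $2p$ of the factors $\ell$ in the whole basis depend on $x_s$, and these have $|\partial_s\ell|=1$. Fix one of them, and move $\x$ to a point $\x'\in\K$ with $\ell(\x')=0$. In the box, change only $x_s$. In the simplex, reset the barycentric coordinate in $\ell$ and compensate with the others, all in the opposite direction. In both cases $\|\x-\x'\|_1\le2|\ell(\x)|$, and in the simplex $\kappa(\partial_tV)=\mu$ for every $t$ by symmetry. Integrating along the segment gives
\[
\sum_{k:\ \ell\text{ divides }\phi_k}|\phi_k(\x)|\le\|\Phi(\x)-\Phi(\x')\|_1\le2|\ell(\x)|\mu.
\]
Divide by $|\ell(\x)|$ and sum over $\ell$ to obtain $\sum_kM_{sk}(\x)\le4p\mu\le4p^{d-1}\mu$.
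\end{proof}

\begin{proof}[Proof for $d=1$]
Drop the index $s$. Let $y_k$ be the nodes and $\pi(y)=\prod_k(y-y_k)$, so that $\phi_k$ is a multiple of $\pi(y)/(y-y_k)$. Outside the convex hull of the nodes, $M_k=|\phi_k'|$ and there is nothing to prove. So let $x$ lie between consecutive nodes, and let $\xi$ be the zero of $\pi'$ between them. Then
\begin{equation}
\label{eq:balance}
\sum_j\frac1{\xi-y_j}=0.
\end{equation}
Each term $|\phi_k(y)/(y-y_j)|$ of $M_k$ is log-concave on this interval. Its logarithmic derivative at $\xi$ is $-(\xi-y_k)^{-1}-(\xi-y_j)^{-1}$. As $(\xi-x)/(\xi-y_i)\le1$ for all $i$, it follows that $M_k(x)\le e^2M_k(\xi)$.

Let $y_l$ be a node nearest to $\xi$. Put $\rho=|\xi-y_l|$, $\Lambda=\sum_k|\phi_k(\xi)|$ and $g=\Lambda\phi_l/\phi_l(\xi)$. By \eqref{eq:balance}, $\rho^{-1}\le\sum_{j\ne l}|\xi-y_j|^{-1}$. Hence
\[
\sum_kM_k(\xi)\le\Lambda\sum_j\frac1{|\xi-y_j|}\le\frac{2\Lambda M_l(\xi)}{|\phi_l(\xi)|}\le2\kappa(\partial\Phi)\max_{[0,1]}|g'|,
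\]
and it suffices to prove that $|g'|\lesssim\mu$ on $[0,1]$.

Let $\beta_k=(\xi-y_l)/(\xi-y_k)\in[-1,1]$ and $\sigma_k=\operatorname{sign}\phi_k(\xi)$. Then
\[
g(y)=\sum_k\sigma_k\beta_k\phi_k(y)\frac{y-y_k}{y-y_l}=\sum_k\sigma_k\beta_k\phi_k(y)+\frac{R(y)}{y-y_l},\qquad
R=\sum_k\sigma_k\beta_k(y_l-y_k)\phi_k.
\]
Here $R(y_l)=0$ and $|R'|\le2\rho\mu$. So $|g'(y)|\le\mu+4\rho\mu/|y-y_l|$, which is enough when $|y-y_l|\ge\rho/20$.

For the remaining points we use Cauchy's estimate. Let $y$ be complex with $|y-y_l|=\rho/10$, and put $\zeta_j=(y-\xi)/(\xi-y_j)$. This is $\beta_j$ times a number within $1/10$ of $-1$. Thus $\alpha=\operatorname{Re}\zeta_j$ satisfies $|\alpha|\le1.1$ and $|\operatorname{Im}\zeta_j|\le|\alpha|/9$. In this range
\[
e^{2\alpha}-(1+\alpha)^2=(e^\alpha-1-\alpha)(e^\alpha+1+\alpha)\ge(0.3\alpha^2)(0.2)\ge\alpha^2/81,
\]
so $|1+\zeta_j|\le e^{\operatorname{Re}\zeta_j}$. Multiplying over $j$ and using \eqref{eq:balance} gives $|\pi(y)|\le|\pi(\xi)|$, that is, $|g(y)|\le10\Lambda$. Therefore $|g'|\le200\Lambda/\rho$ within distance $\rho/20$ of $y_l$. Finally, $|\phi_l(\xi)|=\rho|\phi_l'(\xi)|$ by \eqref{eq:balance}, so
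\[
\Lambda=\rho|\phi_l'(\xi)|+\sum_{k\ne l}|\phi_k(\xi)-\phi_k(y_l)|\le2\rho\mu.\qedhere
\]
\end{proof}

\end{document}
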